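# Free Delay Reduction in Lyapunov-Controlled Mobile-Edge Computing: The Exact Order, and Optimality for Heavy-Tailed Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov algorithm of Mao, Zhang, Song and Letaief operates a multi-user mobile-edge computing (MEC) system within $O(1/V)$ of its minimum power, at the price of a backlog of order $V$. We ask how much delay can be removed without changing any frequency, transmit power or bandwidth share. Delay is averaged over jobs, modeled as consecutive i.i.d. segments of the bounded-rate bit streams. We assume i.i.d. arrivals and fading, unbounded channel gains, and an interior minimum-power operating point. For every job size distribution with finite mean, we find the order of the smallest delay obtainable in this way when sizes are known. It ranges from $\log\log V$ to $V$. For dominatedly varying tails, including all power laws, a priority rule that does not know job sizes makes the algorithm order-optimal among all policies with the same power guarantee, even those that know the future. For tail index $\beta$, the optimal delay has order $V^{(\beta-2)/(2\beta-2)}$ if $\beta>2$, $\log V$ if $\beta=2$, and $\log\log V$ if $1<\beta<2$. For $\beta\ge2$ the rule needs no statistics.

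## I. Introduction

Lyapunov optimization is a standard way to manage radio and computational resources jointly, because it needs no statistics and solves one small problem per slot. Its weakness is delay. The queue lengths act as prices, so a power gap of $O(1/V)$ comes with a standing backlog of order $V$.

Mao et al. [1] established this tradeoff for MEC systems with a finite-capability server. They also observed that some delay can be removed for free: their delay-improved mechanism keeps every power decision and only reassigns server cycles. They proved that this does no harm. This paper determines how much such a mechanism can gain.

If delay is averaged over bits, the order cannot improve, since the device buffers still hold $\Theta(V)$ bits. A user, however, waits for a whole job, such as a file or a video clip. The algorithm needs a certain *amount* of backlog and is indifferent to which jobs supply it. We show that storing the backlog in a few large jobs can be as good, up to a constant factor, as any redesign of the controller.

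### A. Related Works

For bit-averaged delay and strictly convex power, a gap of $1/V$ forces delay $\Omega(\sqrt V)$ [2], [3]. This square-root law is attained up to logarithms by drift steering [3], by place-holder bits with some dropping [4], and by learning the Lagrange multipliers [5]. These methods modify the controller. LIFO-backpressure [6] is closest to our approach, since it changes only the service order. Its delay bound excludes a small fraction of the packets, whereas we average over all jobs.

Size-based scheduling is well understood in heavy traffic at fixed speed. In an M/G/1 queue with load $\varrho$ and tail index $\beta$, the best mean delay has order $(1-\varrho)^{-(\beta-2)/(\beta-1)}$ for $\beta>2$ and $\log\frac1{1-\varrho}$ for $\beta<2$ [7], [8]. Our exponent for $\beta>2$ corresponds to $1-\varrho=V^{-1/2}$. Our doubly logarithmic regime has no counterpart there, where each job arrives all at once. Two-class priorities and generalized switches are treated in [9] and [10]. Competitive speed scaling [11] approximates the sum of energy and delay within a constant factor, which does not resolve a vanishing power gap. Decoupling speeds from the service order was proposed for one server in [12].

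Several tools are borrowed. Concentration of the queues near the multiplier is from [4], and exponential drift bounds go back to [13]. Prioritizing data by its position in a flow is used in [14]. Counting jobs through truncated workloads follows [15]. Comparing a subgradient iteration with one of its own earlier iterates appears in [16].

### B. Contributions

Under the model and assumptions of Sections II and III, we prove the following.

- **The limit of free delay reduction (Theorem 1).** For every size distribution with finite mean, an explicit formula gives the order of the best job delay that preserves the physical decisions of [1]. A static priority rule that knows job sizes attains it.
- **A converse for all policies (Theorem 2).** A second formula bounds the job delay of every stable policy with power gap $O(1/V)$, including non-causal policies.
- **Optimality of the Lyapunov algorithm (Theorem 3).** For dominatedly varying tails the two formulas have the same order, and job sizes need not be known. A version that uses no statistics loses at most an additive $O(\log V)$.

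### C. Organization

Sections II and III give the model and the problem. Section IV describes the mechanism, and Section V analyzes it. Section VI evaluates the results for specific tails, and Section VII concludes. Longer proofs are in the appendices.

## II. System Model

### A. Task Queueing and Execution Models

The bit-level model is that of problem $\mathbf P_2$ in [1], with slots of unit length. There are $N$ devices and a server with $M$ cores. In slot $t$, device $i$ receives $A_i(t)$ bits, each requiring $L_i$ cycles.

At frequency $f_i\in[0,f_{i,\max}]$, the device can execute $d_i=f_i/L_i$ bits. With channel gain $\Gamma_i(t)$, power $p_i\in[0,p_{i,\max}]$ and bandwidth share $\alpha_i$, it can offload
$$r_i=\alpha_i\omega\log_2\Big(1+\frac{\Gamma_ip_i}{\alpha_iN_0\omega}\Big)$$
bits, where $\alpha_i\ge\epsilon_A>0$ and $\sum_i\alpha_i\le1$.

The server chooses core frequencies $f_{C,m}\in[0,f_{C_m,\max}]$ and service amounts $s_i\ge0$ with $\sum_iL_is_i\le\sum_mf_{C,m}$. The device buffers $Q_i$ and server buffers $T_i$ start empty and obey
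$$
\begin{aligned}
Q_i(t+1)&=(Q_i(t)-d_i-r_i)^++A_i(t),\\
T_i(t+1)&=(T_i(t)-s_i)^++\min\{(Q_i(t)-d_i)^+,r_i\}.
\end{aligned}\tag{1}
$$
The weighted power is
$$P=\sum_iw_i(p_i+\kappa_if_i^3)+w_{N+1}\sum_m\kappa_{C,m}f_{C,m}^3 .$$

**Assumption 1.** All weights and capacitances are positive. Arrivals lie in $[0,A_{\max}]$, have means $\lambda_i>0$, and are i.i.d. over slots and independent across devices. At least one of them, say $A_1$, has positive variance. Channel vectors are i.i.d. over slots and independent of the arrivals. Each gain has finite mean and unbounded support, as under Rayleigh fading.

### B. Job Model

The bit stream of each device is cut into consecutive jobs. Their sizes are i.i.d. copies of a variable $S\ge1$ with $\mathbb ES<\infty$, independent of arrivals and channels. Because arrivals are bounded, a large job arrives over many slots.

As in [1], work is divisible, and bits can be executed in any order at either location. A job is *unfinished* from the arrival of its first bit until all its bits have been executed.

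We call $S$ *heavy-tailed* if its tail is dominatedly varying: for some $c_S>0$,
$$\Pr(S>2x)\ge c_S\Pr(S>x)\qquad\text{for all }x\ge0.\tag{2}$$
Condition (2) is assumed only where stated.

## III. Problem Formulation

### A. Performance Metrics

Let $J(t)$ be the number of unfinished jobs at the start of slot $t$. Define
$$\overline P=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb EP(t),\qquad \overline J=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb EJ(t).$$
In view of Little's law, we use $\overline J$ as the measure of mean job delay. A policy is *stable* if $\mathbb E|\Theta(n)|/n\to0$, where $\Theta=(\mathbf Q,\mathbf T)$.

Throughout, $V$ is a sufficiently large integer. Positive constants $c,C$ may change from line to line. They may depend on the system, including $N$ and $\epsilon_A$, and on the law of $S$. They never depend on $V$, thresholds, window lengths or horizons. The symbol $\asymp$ denotes equality up to such constants.

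### B. Minimum Power and the Lyapunov Algorithm

Let $Y=(\mathbf A-\mathbf d-\mathbf r,\ \mathbf r-\mathbf s)$ be the nominal increment of $\Theta$. Let $P^*$ be the infimum of $\mathbb EP$, subject to $\mathbb EY\le0$, over randomized rules that see only the current channel.

**Assumption 2 (interior operating point).** The infimum is attained by a rule under which every device offloads at a positive mean rate. Under this rule, every device CPU and at least one server core have mean frequency below their maximum.

Define the dual function, the total CPU speed and the total cycle load by
$$g(\nu)=\mathbb E\min[P+\langle\nu,Y\rangle],\qquad \Phi=\sum_if_i+\sum_mf_{C,m},\qquad\Lambda=\sum_iL_i\lambda_i ,$$
where the minimum is over the decisions of one slot.

**Lemma 1.** There is $\nu^*=(\mathbf q^*,\boldsymbol\theta^*)$ with $q_i^*>\theta_i^*>0$ and $g(\nu^*)=P^*$ such that
$$P^*-g(\nu)\ge c\min\{|\nu-\nu^*|^2,\ |\nu-\nu^*|\}\qquad(\nu\ge0).\tag{3}$$
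Every stable policy, causal or not, satisfies
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E(\Phi(t)-\Lambda)^2\le C(\overline P-P^*).\tag{4}$$

*Proof.* See Appendix A. ∎

We write LA for Algorithm 1 of [1]. In each slot it minimizes $P+\langle\Theta(t)/V,Y\rangle$, with ties broken by a fixed function of the queues and channels. It is stable and has $\overline P\le P^*+C/V$ [1, Theorem 1].

### C. Free Delay Reduction

A *free mechanism* runs LA on virtual queues obeying (1) and applies the resulting frequencies, transmit powers and bandwidth shares. Its device backlogs equal the virtual ones. It may choose which bits are served and how the server cycles are divided, and it may use the future to do so.

Thus every node consumes the same power as under LA in every slot. The delay-improved mechanism of [1] is an example. Let $J_{\rm free}(V)$ be the infimum of $\overline J$ over free mechanisms.

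## IV. The Ladder Mechanism

A *ladder* is a finite sequence $1=x_0<x_1<\dots<x_K=\infty$ with $x_k\ge2x_{k-1}$. Each bit receives one of two kinds of label.

- Its *size label* is the size of its job. This requires the size to be announced with the job's first bit.
- Its *position label* is its offset from the start of its job. This requires only that job boundaries be visible.

Class 1 consists of the bits with label at most $x_1$. Class $k\ge2$ consists of those with label in $(x_{k-1},x_k]$.

**Ladder mechanism.** In each slot, compute the decisions of LA. Then, for each device $i$:

1. Remove $\min\{Q_i,d_i+r_i\}$ bits from the device buffer, lowest class first and in arrival order within a class.
2. Split every removed piece in the same proportion, so that $\min\{Q_i,d_i\}$ bits in total are executed locally and the rest are offloaded.
3. Execute $\min\{T_i,s_i\}$ of the bits that were in the server buffer at the start of the slot, lowest class first and in order of entry within a class.

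Both actual queue vectors then coincide with those of LA.

## V. Performance Analysis

### A. Two Scales

For $x\ge0$, let $z(x)$ be the solution $z$ of
$$z\cdot\mathbb E[\min\{S,z\};\,S>x]=1,\tag{5}$$
with $z(x)=\infty$ if $\Pr(S>x)=0$. In about $z^2$ slots, jobs larger than $x$ bring about $z$ bits, which is the fluctuation of a random walk over that time.

The function $z$ is nondecreasing and $z(0)=1$. From (5), $S\ge1$ and Markov's inequality,
$$\sqrt{x/\mathbb ES}\le\Pr(S>x)^{-1/2}\le z(x)\le\Pr(S>x)^{-1}.\tag{6}$$

Under (2), we have $\mathbb E[\min\{S,u\};x<S\le2x]\le c_S^{-1}\min\{2x,u\}\Pr(S>2x)$ for every $u>0$. Hence, under (2),
$$\mathbb E[\min\{S,u\};S>x]\le C\,\mathbb E[\min\{S,u\};S>2x],\qquad z(2x)\le Cz(x).\tag{7}$$

Define
$$b_0(x)=\min\{z(x),\sqrt V\},\qquad b_1(x)=\min\Big\{z(x),\ \sqrt{V\log\big(e+z(x)^2/V\big)},\ V\Big\},$$
and, for $j=0,1$,
$$\Psi_j(V)=\inf_{\text{ladders}}\ \sum_{k=1}^K\Big(1+\frac{b_j(x_k)}{x_{k-1}}\Big).\tag{8}$$
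We call the sum the *$b_j$-cost* of the ladder. We will show that jobs of size at most $x$ must hold order $b_0(x)$ bits under any policy with power gap $O(1/V)$, and order $b_1(x)$ bits under any free mechanism.

### B. Fluctuations of the Lyapunov Algorithm

Fix a horizon $n\ge\exp(V^2)$. From now on, $t$ is uniform on $\{0,\dots,n-1\}$ and independent of everything else, while $\tau$ denotes a generic slot.

We write $Z=O_*(b)$ if $\|Z\|_p\le C_pb$ for every $p<\infty$. For a nonnegative process $Z$, we often use the shift bound
$$\mathbb E[Z(t-\ell);\,t\ge\ell]\le\mathbb EZ(t).$$
"The last $\ell$ slots" are the nonnegative slots among $t-\ell,\dots,t-1$. The $\sigma$-field $\mathcal F_\tau$ contains all job sizes, and the arrivals and channels before slot $\tau$.

Let $\rho(\tau)=|\Theta(\tau)-V\nu^*|$. Choose $c_1\in(0,1)$ so that $\rho<c_1V$ implies
$$Q_i-T_i\ge V(q_i^*-\theta_i^*)/2,\qquad T_i\ge V\theta_i^*/2\qquad\text{for all }i.$$
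Slots with $\rho<c_1V$ are *good* and the others are *bad*. Let $\mathrm{bad}_\ell$ count the bad slots among the last $\ell$.

For a buffer $B\in\{Q_i,T_i\}$, let $B^-(\tau)$ be its content after the service and before the arrivals of slot $\tau$. Let $R_\ell$ be the maximum of $(B(t)-B^-(\tau))^+$ over the last $\ell$ slots.

**Lemma 2.** Under LA:

(a) $\rho(t)=O_*(\sqrt V)$, and $\Pr(t\text{ is bad})\le Ce^{-cV}$.

(b) $R_\ell=O_*(\sqrt\ell)$ for all $\ell\ge1$. For $\ell\le e^V$, also $\|R_\ell\|_2\le C\min\{\sqrt{V\log(e+\ell/V)},V\}$.

(c) $\mathrm{bad}_\ell\le C\ell e^{-cV}+O_*(\sqrt\ell)$ for all $\ell\ge1$.

(d) If $\sqrt V\le y\le cV$ and $\rho(\tau_0)\le y$, then
$$\Pr\Big(\min_{\tau_0\le\tau<\tau_0+V}Q_1(\tau)\le Vq_1^*-y\ \Big|\ \mathcal F_{\tau_0}\Big)\ge e^{-Cy^2/V}.$$

*Proof.* See Appendix B. ∎

Part (b) says that the queues rise no faster than a random walk, on every time scale and uniformly in $V$. Its proof uses no smoothness of $g$. This matters because server scheduling makes $g$ nondifferentiable at $\nu^*$ when $N\ge2$.

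### C. Upper and Lower Bounds

**Proposition 1.** There is $c_2>0$ with the following property. Take any ladder such that $z(x_k)\le e^{c_2V}$ for $1\le k<K$. With size labels, the ladder mechanism has $\overline J$ at most $C$ times the $b_1$-cost of the ladder. Under (2), the same holds with position labels.

*Proof.* See Appendix C. ∎

Let $W_x$ be the number of arrived but unexecuted bits at time $t$ that belong to jobs of size at most $x$.

**Lemma 3.** Fix $C_0>0$. There are $x_*$ and $c>0$, which may depend on $C_0$, such that
$$\liminf_{n\to\infty}\Pr\big(W_x\ge c\,b_j(x)\big)\ge c\qquad\text{for all }x\in[x_*,\infty]\tag{9}$$
in each of the following cases:

(a) $j=0$, and the left side of (4) is at most $C_0/V$;

(b) $j=1$, and the policy is a free mechanism.

*Proof.* See Appendix D. ∎

**Lemma 4.** If (9) holds, then $\overline J\ge c\,\Psi_j(V)$.

*Proof.* Write $b=b_j$. Enlarge $x_*$ so that $x_*\ge4$ and $z(x_*)\ge2$, and take $V\ge x_*^2$. Set $y_0=\infty$ and $y_{k+1}=\min\{y_k/2,\ b(y_k)\}$. Stop at the first $y_m<x_*$. Then $y_m\ge2$.

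The map $W\mapsto\min\{W,b\}$ is subadditive. A job of size $S$ therefore contributes at most
$$\sum_{k<m:\ y_k\ge S}\frac{\min\{S,b(y_k)\}}{y_{k+1}}\qquad\text{to}\qquad\sum_{k<m}\frac{\min\{W_{y_k},b(y_k)\}}{y_{k+1}}.$$
The terms with $y_{k+1}\ge S$ total at most 2. There is at most one other term, and it is at most $\min\{y_k,b(y_k)\}/y_{k+1}\le2$. The right-hand sum is thus at most $4J(t)$, and (9) gives
$$\overline J\ge c\sum_{k<m}b(y_k)/y_{k+1}.$$
Every term here is at least 1, and $b(y_m)\le x_*\,b(y_{m-1})/y_m$. So this sum is at least a constant times the cost of the ladder $1,y_m,\dots,y_1,\infty$. ∎

### D. Main Results

Assumptions 1 and 2 and the job model of Section II-B are in force in all three theorems.

**Theorem 1.** For every size distribution with finite mean,
$$J_{\rm free}(V)\asymp\Psi_1(V).$$
This order is attained by a ladder mechanism with size labels, whose ladder depends only on $V$ and the size distribution, apart from the constant $c_2$.

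*Proof.* The lower bound follows from Lemmas 3(b) and 4.

For the upper bound, take a ladder of $b_1$-cost at most $2\Psi_1$. If $z(x_k)>e^{c_2V}$ for some $1\le k<K$, replace the first such $x_k$ by $\infty$ and delete the later thresholds. Since $b_1(x_k)\ge cV$ and $b_1(\infty)=V$, the cost grows by at most a constant factor. Now apply Proposition 1. ∎

**Theorem 2.** Fix $C_0>0$. Every stable policy with $\overline P\le P^*+C_0/V$ satisfies
$$\overline J\ge c\,\Psi_0(V)\ge c'\log\log V,$$
where $c,c'>0$ may depend on $C_0$. This holds even if the policy knows all future arrivals, channels and job sizes.

*Proof.* The first inequality follows from (4) and Lemmas 3(a) and 4.

For the second, take a ladder of $b_0$-cost $\psi$. Then $K\le\psi$ and $b_0(x_k)\le\psi x_{k-1}$. Put $u_k=\min\{x_k,V\}$ and $h=\psi^2\,\mathbb ES$. By (6), $u_k\le hu_{k-1}^2$. Iterating from $u_0=1$ gives $V=u_K\le h^{2^\psi}$, so $\psi\ge c\log\log V$. ∎

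**Theorem 3.** Suppose $S$ is heavy-tailed in the sense of (2).

1. We have $\Psi_1(V)\asymp\Psi_0(V)$. With position labels and a ladder depending only on $V$ and the size distribution, the mechanism achieves
$$\overline P\le P^*+C/V,\qquad\overline J\le C\,\Psi_0(V).$$
It is therefore order-optimal among all the policies of Theorem 2.
2. With position labels and the dyadic ladder $1,2,4,\dots,2^{\lceil\log_2V\rceil},\infty$, the mechanism uses no statistics and achieves $\overline J\le C(\Psi_0(V)+\log V)$.

*Proof.* 1) Clearly $\Psi_0\le\Psi_1$. Take a ladder of $b_0$-cost at most $2\Psi_0$. Replace its first threshold with $z(x_k)\ge\sqrt V$ by $\infty$ and delete the later ones. This does not increase the cost.

Let $\hat x\ge1$ be the last finite entry. Then $z(\hat x)\le\sqrt V$ and $\sqrt V/\hat x\le2\Psi_0$. Also $b_1=b_0$ up to $\hat x$.

Insert the thresholds $y_k=\hat x\,2^{2^k}$, for $k=0,1,\dots$, stopping once $2^{2^k}\ge V$. By (7), $z(y_k)\le C^{2^k}\sqrt V$. This is polynomial in $V$, so Proposition 1 applies. It also gives $b_1(y_k)\le C\,2^{k/2}\sqrt V$.

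The last class costs at most 2. The classes above $\hat x$ therefore have total $b_1$-cost at most
$$C\log\log V+C\frac{\sqrt V}{\hat x}\sum_{k\ge0}2^{k/2}\,2^{-2^{k-1}}\le C\,\Psi_0,$$
where we used $\Psi_0\ge c\log\log V$ from the proof of Theorem 2. Proposition 1 completes the argument.

2) For any ladder, the powers $2^m\in(x_{k-1},x_k]$ satisfy $\sum 2^{-m}b_j(2^m)\le2b_j(x_k)/x_{k-1}$. Writing $\Sigma_j=\sum_{m\ge1}2^{-m}b_j(2^m)$, we obtain, for every size distribution,
$$\tfrac12\Sigma_j\le\Psi_j\le(b_j\text{-cost of the dyadic ladder})\le2\Sigma_j+C\log V.\tag{10}$$
By (7), Proposition 1 applies to the dyadic ladder. Combine it with (10) and part 1. ∎

**Remark 1.** The mechanism does not reduce the bit backlog, which remains $\Theta(V)$ by Lemma 2(a). It moves the waiting onto a few large jobs, and those jobs are included in $\overline J$. There is no conflict with the square-root law for bits, which is the case $x=\infty$ of Lemma 3(a).

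## VI. Results for Specific Size Distributions

**Corollary 1.** Under Assumptions 1 and 2, the orders of $\Psi_1$ and $\Psi_0$ are as follows, where $\bar F(x)=\Pr(S>x)$ and $x\to\infty$.

| Size tail | Best free mechanism, $\Psi_1$ | Lower bound for all policies, $\Psi_0$ |
|---|---|---|
| $\bar F\asymp x^{-\beta}$, $1<\beta<2$ | $\log\log V$ | $\log\log V$ |
| $\bar F\asymp x^{-2}$ | $\log V$ | $\log V$ |
| $\bar F\asymp x^{-\beta}$, $\beta>2$ | $V^{\frac{\beta-2}{2\beta-2}}$ | $V^{\frac{\beta-2}{2\beta-2}}$ |
| $-\log\bar F\asymp x^\beta$, $0<\beta<2$ | $\sqrt V(\log V)^{\frac12-\frac1\beta}$ | $\sqrt V(\log V)^{-\frac1\beta}$ |
| $-\log\bar F\asymp x^2$ | $\sqrt V\log V$ | $\sqrt V(\log V)^{-\frac12}$ |
| $-\log\bar F\asymp x^\beta$, $\beta>2$ | $V^{1-\frac1\beta}$ | $\sqrt V(\log V)^{-\frac1\beta}$ |
| $S$ bounded | $V$ | $\sqrt V$ |

In the second and third rows, the statistics-free mechanism of Theorem 3 is order-optimal.

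*Proof.* For power laws, (5) reads $z\min\{z,x\}\asymp x^\beta$.

If $\beta\ge2$, then $z(x)\asymp x^{\beta-1}$. Hence $\Sigma_0$ has the order of the sum of $\min\{x^{\beta-2},\sqrt V/x\}$ over dyadic $x$. Apply (10) and Theorem 3.

If $\beta<2$, then $z(x)\asymp x^{\beta/2}$. Use $x_k=2x_{k-1}^{2/\beta}$ until $x_k\ge V$. This ladder has $O(\log\log V)$ classes, each of bounded cost. Theorem 2 gives the matching lower bound.

If $-\log\bar F\asymp x^\beta$, then $\log z(x)\asymp x^\beta$ by (6). For $x\le c(\log V)^{1/\beta}$, both $b_0$ and $b_1$ are at most $V^{1/4}$. For $x\ge C(\log V)^{1/\beta}$, we have $b_0=\sqrt V$ and $b_1\asymp\min\{\sqrt{Vx^\beta},V\}$. Only boundedly many dyadic points lie between these ranges, and monotonicity controls them. Summing in (10) gives rows four to six.

For bounded $S$, $z(x)=\infty$ beyond a fixed point, and (10) gives the last row. ∎

## VII. Conclusions

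For i.i.d. jobs arriving at bounded bit rates and an interior operating point, we found the order of the smallest job delay that can be reached without changing the physical decisions of the Lyapunov algorithm. For heavy-tailed jobs, this delay is optimal among all policies up to a constant factor.

For lighter tails, Theorem 1 still gives the exact order for free mechanisms, but we have not shown that the bound of Theorem 2 is attainable. The dependence of the constants on $N$, and guarantees for the largest jobs, also remain open.

## Appendix

### A. Proof for Lemma 1

**The multiplier.** The attainable pairs $(\mathbb EP,\mathbb EY)$ form a convex set. Raising the unsaturated frequencies in Assumption 2 makes $\mathbb EY<0$ in every coordinate. Hence there is a multiplier $\nu^*\ge0$ with $g(\nu^*)=P^*$, complementary slackness holds, and the optimal rule minimizes $P+\langle\nu^*,Y\rangle$ almost surely.

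Let $\eta=\max_i\theta_i^*/L_i$. A minimizer has $s_i>0$ only if $\theta_i^*/L_i=\eta>0$. It has $r_i>0$ only if $q_i^*>\theta_i^*$. Since $\mathbb Es_i\ge\mathbb Er_i>0$, we get $q_i^*>\theta_i^*=\eta L_i>0$ for all $i$. Thus $\mathbb EY=0$.

Each frequency minimizes a function $w\kappa f^3-\pi f$ over an interval, where $\pi$ is $q_i^*/L_i$ or $\eta$. The optimal frequencies $f^*$ are therefore deterministic and positive. All server cycles are assigned, so $\mathbb EY=0$ implies that these frequencies sum to $\Lambda$.

**Proof of (3).** For a small vector $h=(h^Q,h^T)$, modify the optimal rule as follows. Add $h_i^Q$ to $d_i$, set $s_i=\mathbb Er_i+h_i^T$, and add $\sum_iL_ih_i^T$ to the frequency of an unsaturated core.

The new rule has $\mathbb EY=-h$ and power at most $P^*+\langle\nu^*,h\rangle+C|h|^2$. Therefore
$$g(\nu)\le P^*-\langle\nu-\nu^*,h\rangle+C|h|^2.$$
Take $h$ in the direction of $\nu-\nu^*$, with length $c\min\{|\nu-\nu^*|,1\}$.

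**Proof of (4).** At any feasible $f$, the function $w\kappa f^3-\pi f$ exceeds its minimum by at least $w\kappa(f-f^*)^2(f+2f^*)$. Also $\sum_i\theta_i^*s_i\le\eta\sum_mf_{C,m}$. So on every sample path,
$$P+\langle\nu^*,Y\rangle\ge\min[P+\langle\nu^*,Y\rangle]+c(\Phi-\Lambda)^2.\tag{11}$$
The minimum has expectation $P^*$, whatever the policy.

By (1), the actual increment $X(\tau)=\Theta(\tau+1)-\Theta(\tau)$ is
$$X=Y+(\mathbf u,\ \mathbf u'-\mathbf v),\tag{12}$$
where $u_i=(d_i+r_i-Q_i)^+$, $u_i'=(s_i-T_i)^+$, and $v_i=(r_i-(Q_i-d_i)^+)^+\le u_i$. Since $q_i^*>\theta_i^*$, we have $\langle\nu^*,Y\rangle\le\langle\nu^*,X\rangle$. Average (11) over time and use stability. ∎

### B. Proof for Lemma 2

Let $\xi(\tau)=C(1+\sum_i\log(1+\Gamma_i(\tau)))\ge1$, with $C$ large enough that $\xi$ bounds $|X|$, $|Y|$ and all arrivals and services in slot $\tau$. This variable is independent of $\mathcal F_\tau$. It has a finite exponential moment because the gains have finite means. Write $\mathbb E_\tau$ for expectation given $\mathcal F_\tau$.

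Put $\Delta(y)=V(P^*-g(y/V))$ for $y\ge0$. This function is convex and $C$-Lipschitz, and it vanishes at $V\nu^*$. By (3),
$$\Delta(\Theta)\ge c\min\{\rho^2/V,\ \rho\}.\tag{13}$$

Let $y=(y^Q,y^T)\ge0$ be $\mathcal F_\tau$-measurable. LA attains the minimum defining $g(\Theta/V)$, and its decision is feasible for the minimum defining $g(y/V)$. Hence
$$\mathbb E_\tau\langle\Theta-y,Y\rangle\le\Delta(y)-\Delta(\Theta).$$
By (12),
$$\langle\Theta-y,X-Y\rangle\le\sum_i\big(Q_iu_i+T_iu_i'+(y_i^T-y_i^Q)^+v_i\big).$$
The first two terms are each at most $\xi^2$. The third vanishes if $|y-V\nu^*|<c_1V$. Otherwise it is at most $C\xi|y-V\nu^*|\le C\xi\Delta(y)$. We conclude that
$$\mathbb E_\tau\langle\Theta-y,X\rangle\le C+\Delta(y)-\Delta(\Theta)+C\Delta(y)\,\mathbf 1\{|y-V\nu^*|\ge c_1V\}.\tag{14}$$

**Step 1: Concentration.** Let $\varphi=\sqrt{V^2+\rho^2}-V$. As a function of $\Theta$, it has Hessian norm at most $1/V$, and $|\nabla\varphi|^2=\rho^2/(V^2+\rho^2)$.

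By (13) and (14) with $y=V\nu^*$, the increment of $\varphi$ has conditional mean at most $C/V-c|\nabla\varphi|^2$. Its absolute value is at most $\min\{\xi,\ |\nabla\varphi|\xi+\xi^2/V\}$. For a small constant $\mu>0$, second-order expansion gives
$$\mathbb E_\tau e^{\mu\varphi(\tau+1)}-e^{\mu\varphi(\tau)}\le\mu e^{\mu\varphi(\tau)}\Big(\frac CV-c|\nabla\varphi|^2\Big)\le\frac{C-e^{\mu\varphi(\tau)}}V.\tag{15}$$
For the last inequality, treat $\rho^2\ge C'V$ and $\rho^2<C'V$ separately, with $C'$ large.

Sum (15) over $\tau<n$. Since $\varphi(0)\le CV$ and $n\ge\exp(V^2)$, we get $\mathbb Ee^{\mu\varphi(t)}\le C$. The identity $\rho^2=\varphi^2+2V\varphi$ now proves (a). In particular, $R_\ell\le B(t)=O_*(V)$.

By (15) and the maximal inequality for nonnegative supermartingales,
$$\Pr\Big(t\ge\ell,\ \max_{t-\ell\le\tau\le t}e^{\mu\varphi(\tau)}\ge h\Big)\le\frac{C(1+\ell/V)}h.$$
Moreover $R_\ell\le2\max\rho+\max\xi$ over this window, and $\max\xi=O_*(\log2\ell)$. For $\ell\le e^V$, the event $t<\ell$ has probability at most $e^V/n$ and contributes $O(1)$. This proves the second claim in (b).

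**Step 2: The dual gap satisfies $\Delta(\Theta(t))=O_*(1)$.** By (13), there is $c_0>0$ such that for $0\le h\le c_0V$, the closed convex set
$$\mathcal K_h=\{y\ge0:\Delta(y)\le h\}$$
lies in $\{|y-V\nu^*|<c_1V\}$. Let $y$ be the projection of $\Theta$ onto $\mathcal K_h$, and abbreviate $\Delta=\Delta(\Theta)$. Then
$$\operatorname{dist}(\Theta+X,\mathcal K_h)^2\le\operatorname{dist}(\Theta,\mathcal K_h)^2+2\langle\Theta-y,X\rangle+\xi^2\,\mathbf 1\{\Delta+C\xi>h\}.$$
The indicator is valid because otherwise both $\Theta$ and $\Theta+X$ belong to $\mathcal K_h$.

The inner product vanishes when $\Delta\le h$. When $\Delta>h$, its conditional mean is at most $C+h-\Delta$ by (14). Averaging over time gives
$$\mathbb E(\Delta-h)^+\le C\,\mathbb E\big[\xi^2\mathbf 1\{\Delta+C\xi>h\}\big]+CV^2/n.$$
At $h=0$, this yields $\mathbb E\Delta\le C$. For an integer $p\ge1$, multiply by $h^{p-1}$ and integrate over $[0,c_0V]$ to obtain
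$$\mathbb E[\Delta^{p+1};\ \Delta\le c_0V]\le C_p(1+\mathbb E\Delta^p).$$
Also $\mathbb E[\Delta^{p+1};\Delta>c_0V]\le C_p$, because $\Delta\le C\rho=O_*(\sqrt V)$. Induction on $p$ proves the claim.

**Step 3: Increments.** Use (14) with $y=\Theta(\tau_0)$, and put $k=1+\Delta(y)$. Then $\mathbb E_\tau\langle\Theta-y,X\rangle\le Ck$ for all $\tau\ge\tau_0$. By Taylor's formula, $|\Theta-y|^{2p}$ has conditional drift at most
$$C_pk\,(|\Theta-y|^{2p-2}+1).$$
Induction on $p$ gives $\mathbb E_{\tau_0}|\Theta(\sigma)-y|^{2p}\le C_p(k\ell)^p$ for every stopping time $\sigma\in[\tau_0,\tau_0+\ell]$. Apply this to first passage times. It follows that the maximum of $|\Theta-y|/\sqrt{k\ell}$ over the window has bounded conditional moments of all orders.

Take $\tau_0=t-\ell$ and use Step 2. This gives $R_\ell\mathbf 1\{t\ge\ell\}=O_*(\sqrt\ell)$. On $t<\ell$, use $R_\ell=O_*(V)$. That suffices when $\ell\ge V^2$, and otherwise the event has probability at most $V^2/n$. This completes (b).

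**Step 4: Bad slots.** When $\rho\ge c_1V/2$, (13) and (14) bound the conditional drift of $\rho$ by $(C-\Delta)/\rho\le-c$. Let
$$F(\rho)=\log\big(1+e^{\mu(\rho-c_1V)}\big).$$
It satisfies $0\le F''\le\mu F'$ and $F'(\rho+h)\le e^{\mu|h|}F'(\rho)$.

For a small constant $\mu$, the drift of $F(\rho)$ is thus at most $-cF'(\rho)$ when $\rho\ge c_1V/2$. It is at most $Ce^{-cV}$ otherwise. Since $F'\ge\mu/2$ in bad slots, the drift is always at most $Ce^{-cV}-c\,\mathbf 1\{\text{bad}\}$.

Sum this over the last $\ell$ slots. The martingale remainder has increments bounded by $C\xi$, so it is $O_*(\sqrt\ell)$ by Burkholder's inequality. The initial value of $F$ is $O_*(1)$ on $t\ge\ell$, by (a). On $t<\ell$ it is $O(V)$ and is handled as in Step 3. This proves (c).

**Step 5: Downward excursions.** Let $K_1\ge1$ be a large constant and $\delta=K_1y/V$. For $V$ slots from $\tau_0$, tilt the law of $A_1$ by the density
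$$1-\delta(A_1-\lambda_1)/\operatorname{Var}A_1 .$$
This lowers its mean by $\delta$. Once $K_1$ is fixed, we restrict $y/V$ so that the density is positive and $\delta\le1$. Tildes refer to the tilted law given $\mathcal F_{\tau_0}$. Until $K_1$ is chosen below, constants do not depend on it.

Let $\sigma$ be the first time that $Q_1\le Vq_1^*-y$, capped at $\tau_0+V$. Before $\sigma$, the tilt adds at most $\delta y$ to the right side of (14) with reference point $V\nu^*$. Hence
$$\tfrac12\tilde{\mathbb E}\rho(\sigma)^2+\tilde{\mathbb E}\sum_{\tau_0\le\tau<\sigma}\Delta(\Theta(\tau))\le\tfrac12y^2+V(C+\delta y)\le CK_1y^2.$$
By (13), $\rho\le h+CV\Delta/h$ for $0<h\le V$. Taking $h=\sqrt{K_1}\,y$ gives
$$\tilde{\mathbb E}\rho(\sigma)+\frac1V\tilde{\mathbb E}\sum_{\tau_0\le\tau<\sigma}\rho(\tau)\le C\sqrt{K_1}\,y.\tag{16}$$

Consider the workload $U=\sum_iL_i(Q_i+T_i)$. In a good slot, the frequencies of LA are Lipschitz functions of $\Theta/V$, so $|\Phi-\Lambda|\le C\rho/V$. All server cycles are assigned, and the unused service in (12) has mean at most $C\,\mathbb E(\xi-cV)^+\le C/V$.

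The tilted drift of $U$ is therefore at most $-L_1\delta+C(\rho+1)/V$. After enlarging $C$, this also holds in bad slots, where $\rho/V\ge c_1$. Since $U(\tau_0)-U(\sigma)\le C(y+\rho(\sigma))$, optional stopping and (16) give
$$L_1\delta\,\tilde{\mathbb E}(\sigma-\tau_0)\le C\sqrt{K_1}\,y.$$
Thus $\tilde{\mathbb E}(\sigma-\tau_0)\le CV/\sqrt{K_1}\le V/2$ for large $K_1$. The event in (d) then has tilted probability at least $1/2$.

The likelihood ratio has second moment $(1+\delta^2/\operatorname{Var}A_1)^V\le e^{Cy^2/V}$. By Cauchy–Schwarz, the original probability is at least $\frac14e^{-Cy^2/V}$. Since $y^2\ge V$, this proves (d). ∎

### C. Proof for Proposition 1

We consider one device and its server buffer, and drop the device index.

**Step 0: Two tools.** Let $j(t)$ be the job covering the current end of the arrived stream. Given the sizes, Wald's identity bounds the expected number of slots spent in job $j$ by $(S_j+A_{\max})/\lambda\le CS_j$. Also $j(t)\le A_{\max}n+1$. Hence, for nonnegative functions $H_j$ of the sizes,
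$$\mathbb EH_{j(t)}\le C\sup_j\mathbb E[S_jH_j].\tag{17}$$

Next, let $Z_\ell(t)\ge0$ be nondecreasing in $\ell$ and zero when $t\le0$ or $\ell=0$. Suppose that $Z_{\ell+\ell'}(t)\le Z_\ell(t)+Z_{\ell'}(t-\ell)$. For any random length $a=O_*(\ell)$,
$$\|Z_a\|_p\le C_p\|Z_\ell\|_{2p}.\tag{18}$$
Indeed, $Z_a\le\sum_{j\ge0}Z_\ell(t-j\ell)\mathbf 1\{a>j\ell\}$, and Cauchy–Schwarz applies term by term. The variables $R_\ell$ have the required properties, as does the maximum of $\xi$ over the last $\ell$ slots.

For Steps 1–3, fix $x\ge0$ with $z=z(x)\le e^{c_2V}$. Call a bit *large* if its label exceeds $x$, and *small* otherwise. A flow that carries $I_\ell$ bits in the last $\ell$ slots is *dense* if
$$\mathbf 1\{t\ge\ell\}\,(c\ell/z-I_\ell)^+=O_*(\sqrt\ell)\qquad\text{for all }\ell\ge1.$$
This is automatic for $\ell<z^2$, so only $\ell\ge z^2$ needs checking.

**Step 1: Large bits arrive densely.** Let $l_j$ be the number of large bits in job $j$. Then $S_j-l_j\le x$. Put $m=\mathbb E\min\{l_j,z\}$.

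For size labels, $m=1/z$. For position labels, $l_j=(S_j-x)^+\ge\frac12S_j\mathbf 1\{S_j>2x\}$, so (7) gives $c/z\le m\le1/z$. Define
$$\zeta_j=\min\{l_j,z\}-\frac m{\mathbb ES}(S_j-l_j).$$
Then $\mathbb E\zeta_j\ge0$ and $\mathbb E|\zeta_j|\le2/z$. By (6), $mx/\mathbb ES\le z$, so $|\zeta_j|\le z$. It follows that $\mathbb E|\zeta_j|^p\le2z^{p-2}$ for $p\ge2$.

Condition on $t$ and on the bit arrivals. The sizes following the job that covers the start of the window are i.i.d., and at most $A_{\max}\ell$ of these jobs lie wholly in the window. For $\ell\ge z^2$, the Rosenthal and Doob inequalities show that the sum of $\zeta_j$ over them is at least $-O_*(\sqrt\ell)$.

The two boundary jobs contain at most $2x$ small bits. If $A_{\rm win}$ bits arrive in the window, we therefore have
$$I_\ell-\frac m{\mathbb ES}(A_{\rm win}-I_\ell)\ge-2z-O_*(\sqrt\ell).$$
On $t\ge\ell$, $A_{\rm win}\ge\lambda\ell-O_*(\sqrt\ell)$. Since $m/\mathbb ES\le1$, the flow is dense.

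**Step 2: A buffer with dense inflow.** Let $B$ be either buffer, and suppose its inflow $I$ of large bits is dense. Let $W(t)$ be its content of small bits. Let $t-a$ be the last slot before $t$ whose service left no small bit behind. Slot 0 qualifies, and we set $a=0$ if $t=0$.

No large bit has been served after that slot. Hence
$$W(t)+I_a=B(t)-B^-(t-a)\le R_a.\tag{19}$$
If $\ell\le a<2\ell$, then $t\ge\ell$ and $I_\ell\le R_{2\ell}$. By density and Lemma 2(b), this event has probability at most $C_p(z^2/\ell)^p$ for every $p$. Thus $a=O_*(z^2)$.

Apply (18) with $\ell=\lceil z^2\rceil$. Together with (19) and Lemma 2(b), it gives
$$W(t)=O_*(z),\qquad\mathbb EW(t)\le Cb_1(x).\tag{20}$$
On $t\ge\ell$, the outflow of large bits in the last $\ell$ slots is at least $I_\ell-R_\ell-W(t-\ell)$. The outflow is therefore dense as well.

**Step 3: The radio carries a fixed share of each class.** In a good slot, $(Q-T)/V\ge c$. Given its bandwidth share, the device's optimal power yields the signal-to-noise ratio
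$$\min\Big\{\Big(\frac{(Q-T)\Gamma}{VwN_0\ln2}-1\Big)^+,\ \frac{\Gamma p_{\max}}{\alpha N_0\omega}\Big\}.$$
The gain $\Gamma$ has unbounded support and $\epsilon_A\le\alpha\le1$. So there are constants $r_0,\pi_0>0$ with $\Pr(r\ge r_0\mid\mathcal F_\tau)\ge\pi_0$.

In a good slot we also have $Q\ge d_{\max}+r_0$, where $d_{\max}=f_{\max}/L$. When $r\ge r_0$, the offloaded fraction is thus at least $\phi=r_0/(d_{\max}+r_0)$.

Fix any set of classes. Let $D$ be the amount of their bits leaving the device in a slot, and $D'$ the amount offloaded. The local service $d$ is $\mathcal F_\tau$-measurable. Given $\mathcal F_\tau$, the amount $D=D(r)$ is therefore nondecreasing in $r$. With $\gamma=\pi_0\phi/4$, a good slot satisfies
$$\gamma D-D'\le Z:=D(r_0)\Big(\gamma\mathbf 1\{r<r_0\}-\frac\phi2\mathbf 1\{r\ge r_0\}\Big).$$
Here $\mathbb E_\tau Z\le-\gamma D(r_0)$ and $|Z|\le D(r_0)\le d_{\max}+r_0$. Hence $\mathbb E_\tau e^{\mu Z}\le1$ for $\mu=\gamma/(d_{\max}+r_0)$. In a bad slot, $\gamma D-D'\le d_{\max}$.

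Let $\mathcal E_\ell$ be the largest sum of $\gamma D-D'$ over the last $j$ slots, for $0\le j\le\ell$. The exponential supermartingale bound and a union bound over $j$ give
$$\mathcal E_\ell\le O_*(\log2\ell)+d_{\max}\,\mathrm{bad}_\ell .$$
By Lemma 2(a) and Minkowski's inequality, $\|\mathrm{bad}_\ell\|_2\le C\ell e^{-cV}$. Using also Lemma 2(c), and choosing $c_2\le1/3$ small enough, we obtain
$$\mathcal E_\ell\le C\ell e^{-2c_2V}+O_*(\sqrt\ell)\ \ (\ell\ge1),\qquad\|\mathcal E_\ell\|_2\le C\log2\ell\ \ (\ell\le e^{3c_2V}).\tag{21}$$
The variables $\mathcal E_\ell$ also satisfy the hypotheses of (18).

Now let $x$ be a threshold of the ladder, or 0. By Steps 1 and 2, large bits leave the device densely. By the first bound in (21), they enter the server densely. Step 2 thus applies to both buffers.

**Step 4: A short segment contains all pending work of a class.** Fix a class $k$. Let $t-a'$ be the entry slot of the oldest class-$k$ bit now at the server, with $a'=0$ if there is none. Let $G$ consist of the class-$k$ bits that are now at the device or left it in the last $a'$ slots, including those executed locally.

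Service within a class is in order. So $G$ is a final segment of the class-$k$ bits that have arrived, and it contains every unexecuted one. Every class-$k$ bit offloaded after slot $t-a'$ is still at the server. Writing $W^Q$ and $W^T$ for the class-$k$ contents of the two buffers, we get
$$|G|\le W^Q+\gamma^{-1}(W^T+\mathcal E_{a'})+\max_{t-a'\le\tau<t}\xi(\tau),\tag{22}$$
where $\mathcal E$ refers to class $k$ alone.

If $k<K$, take $x=x_k$. Step 2 at the server gives $a'\le a=O_*(z^2)$. By (18) and (20)–(22),
$$\mathbb E|G|\le Cb_1(x_k)+C\log(2z^2)\le Cb_1(x_k).$$

If $k=K$, take $x=x_{K-1}$, or $x=0$ when $K=1$. On $a'>\ell$, the dense inflow to the server satisfies $I_\ell\le T(t)=O_*(V)$. Hence $a'=O_*(z^2V^2)$. Now (18), (21) and (22) give $\mathbb E|G|\le CV=Cb_1(x_K)$.

**Step 5: Counting the jobs that meet $G$.** With size labels, or when $k=1$, each job with class-$k$ bits has at least $x_{k-1}$ of them. So $G$ meets at most $2+|G|/x_{k-1}$ jobs.

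With position labels and $k\ge2$, list backward the jobs before job $j$ whose size exceeds $x_{k-1}$. By (2), each of them independently exceeds $2x_{k-1}$ with probability at least $c_S$. In that case it has at least $x_{k-1}$ bits of class $k$, because $x_k\ge2x_{k-1}$.

Let $n_j(m)$ count these cases among the first $m$ jobs of the list, and put
$$H_j=\max_{m\ge0}\big(c_Sm/2-n_j(m)\big),$$
with $m$ at most the length of the list. By Hoeffding's inequality, $H_j$ has uniformly bounded mean. It is independent of $S_j$, so (17) gives $\mathbb EH_{j(t)}\le C$.

If $G$ meets $m+2$ jobs, it contains all class-$k$ bits of the first $m$ jobs in the list for $j(t)$. Then $|G|\ge(c_Sm/2-H_{j(t)})\,x_{k-1}$.

With either kind of label, the expected number of jobs meeting $G$ is thus at most $C(1+b_1(x_k)/x_{k-1})$. Every unfinished job either has a buffered bit or is the one job still arriving at its device. Sum over classes and devices, and let $n\to\infty$. ∎

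### D. Proof for Lemma 3

Let $z=z(x)$. Let $I_\ell$ be the bits of jobs larger than $x$ that arrive at a given device in the last $\ell$ slots. For $0<y<z$,
$$\Pr(t\ge\ell,\ I_\ell>y)\le C\,\mathbb E[S;S>x]+\frac{C\ell}{zy}.\tag{23}$$
To see this, note that by (17) the first term bounds the probability that the window starts inside a job larger than $x$. Otherwise, $I_\ell>y$ forces the sum of $\min\{S_j,z\}\mathbf 1\{S_j>x\}$ over the next $\lceil A_{\max}\ell\rceil+1$ jobs to exceed $y$. Markov's inequality and (5) then give the second term. If $z=\infty$, then $I_\ell=0$.

The first term in (23) is as small as desired once $x_*$ is large.

**(a)** Let $\ell=\lceil\delta\,b_0(x)^2\rceil$, with $\delta>0$ a small constant. By the central limit theorem, there is $\sigma_0>0$ with the following property. For all large $\ell$, the bits arriving in $\ell$ slots require at least $\Lambda\ell+3\sigma_0\sqrt\ell$ cycles with probability at least $1/3$.

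As $n\to\infty$, two other events are unlikely:

- Jobs larger than $x$ account for more than $\sigma_0\sqrt\ell$ of these cycles. By (23), this has probability at most $C\,\mathbb E[S;S>x]+C\sqrt\delta$.
- The CPUs supply more than $\Lambda\ell+\sigma_0\sqrt\ell$ cycles in the window. The sum of $|\Phi-\Lambda|$ over the window has limiting mean at most $\ell\sqrt{C_0/V}$, so this has probability at most $C\sqrt{C_0\delta}$.

First fix $\delta$ small. Then take $x_*$ and $V$ large, which by (6) makes $\ell$ large. With limiting probability at least $1/6$, at least $\sigma_0\sqrt\ell$ cycles of jobs of size at most $x$ remain unexecuted. This proves (9) for $j=0$. Causality was not used.

**(b)** A free mechanism uses the frequencies of LA, so part (a) applies to it by (4). If $z^2\le K_2V$ for a constant $K_2$, then $b_1(x)\le Cb_0(x)$ and the claim follows. Assume therefore that $z^2>K_2V$, with $K_2$ large.

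Set
$$\hat z=\min\{z,e^V\},\qquad y=\varepsilon\sqrt{V\log(\hat z^2/V)},\qquad m=\lceil\hat z/\sqrt V\rceil,\qquad\ell=mV.$$
Choose the constant $\varepsilon\in(0,1)$ so small that $y\le cV$ and $e^{-Cy^2/V}\ge m^{-1/2}$, for the constants of Lemma 2(d). Then $c\,b_1(x)\le y<z$. By taking $K_2$ and $V$ large, we make both $y/\sqrt V$ and $m$ as large as desired.

Divide the last $\ell$ slots into $m$ blocks of length $V$. As $n\to\infty$, we have three estimates.

- By Lemma 2(a) and Markov's inequality, with probability at least $1-CV/y^2$, we have $\rho(t)\le y/4$ and at least half of the blocks start with $\rho\le y$.
- By Lemma 2(d) and successive conditioning, the probability that at least half of the blocks start in this way, yet $Q_1$ never falls to $Vq_1^*-y$, is at most $(1-m^{-1/2})^{m/2}$.
- By (23), $I_\ell\le y/4$ at device 1, except with probability $C\,\mathbb E[S;S>x]+C\sqrt V/y$.

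So with limiting probability at least $1/2$, there is a slot $\tau$ in the window such that
$$Q_1(\tau)\le Vq_1^*-y,\qquad Q_1(t)\ge Vq_1^*-y/4,\qquad I_\ell\le y/4.$$
Whatever the service order, at most $Q_1(\tau)+I_\ell$ of the bits in this buffer at time $t$ belong to jobs larger than $x$. Hence $W_x\ge y/2\ge c\,b_1(x)$. ∎
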